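\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\MS}{\mathcal{S}}
\newcommand{\MA}{\mathcal{A}}
\newcommand{\ep}{\epsilon}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hP}{\widehat P}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\Qs}{Q^\star}
\newcommand{\Vs}{V^\star}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\newcommand{\Val}{\textup{\texttt{Value}}}
\newcommand{\Back}{\textup{\texttt{Backup}}}
\newcommand{\Cor}{\textup{\texttt{Correct}}}
\newcommand{\Act}{\textup{\texttt{Act}}}

\title{How Often Can $Q$-Value Advice be Wrong?}
\author{Claude}
\date{Autonomous unpublished manuscript}

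\begin{document}
\maketitle

\begin{abstract}
Golowich and Moitra showed that predictions of the optimal $Q$-function reduce regret in reinforcement learning (RL), provided that they give full credit to a good action at every state and overestimate only a few state-action pairs. A predictor with a constant error rate meets neither requirement. We show that such predictions can be error-corrected, and we determine how much noise can be tolerated.

Suppose that each pair is overestimated with probability at most $p$ and each optimal action is underestimated with probability at most $q$. Errors at different steps occur independently, and an adversary chooses the wrong values. If $p+q<1$ and $\kl(1-q,p)>\log A$, then in every stochastic MDP with $A$ actions, any optimal $Q$-value can be recovered to accuracy $\ep$ from $\mathrm{poly}(1/\ep)$ simulator queries. This cost depends on neither the number of states nor the horizon, and its exponent tends to the optimal value $2$ as the noise decreases. If $\kl(1-q,p)<\log A$, finding a good policy requires a number of queries exponential in the horizon. For worst-case predictions whose errors are diluted by the transitions, the threshold is $p+q=1$. Below either threshold, online RL without a simulator reduces to on-policy supervised learning of the one-step dynamics, with no coverage or rank assumption.
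\end{abstract}

\tableofcontents

\section{Introduction}
Algorithms with predictions try to escape worst-case lower bounds by consulting advice that may be wrong \cite{MV20}. In RL, a natural form of advice is an estimate $\tQ$ of the optimal $Q$-function $\Qs$, obtained for instance by training on a related task. Golowich and Moitra \cite{GM22} proved that such an estimate can beat the minimax regret for tabular Markov decision processes (MDPs). Their bound scales with the size of the \emph{fooling set}, the set of pairs on which $\tQ$ is grossly too high. It requires $\tQ$ to be a \emph{distillation}: at every state, some near-optimal action must not be underestimated.

A learned predictor, however, has an error \emph{rate}. If it is wrong on one percent of an exponentially large state space, then its fooling set is exponentially large and it is not a distillation. A greedy agent can go astray within about a hundred steps. Ordinary lookahead can do worse, since a maximum over many leaves tends to select an overestimate.

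On the other hand, $\Qs$ is highly redundant, because the Bellman equation ties each entry to the entries at the next step. We show that this redundancy is enough to correct a constant rate of errors locally, and we find the largest rate at which this is possible.

\subsection{Model overview}
We consider episodic MDPs with $A$ actions, horizon $H$, arbitrarily many states, and total reward in $[0,1]$. The algorithm may evaluate the predictions $\tQ$ at any pair. Errors are persistent: evaluating the same pair twice gives the same answer. We use two forms of access to the MDP. A \emph{simulator} samples a transition from any state already encountered. In the \emph{online} setting, the one studied in \cite{GM22}, the algorithm can only play complete episodes.

The two notions of \cite{GM22} suggest two kinds of error. We call a pair $(x,a)$ \emph{fooling} if $\tQ(x,a)$ exceeds the optimal value $\Vs(x)$. We call a state $x$ \emph{masked} if the prediction for its optimal action is below $\Vs(x)$. The errors may have any magnitude. We write $p$ and $q$ for their rates.

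A bound on the fraction of errors is not enough. In a tree with a single rewarding leaf, $\tQ\equiv 0$ makes only $H$ errors and carries no information. The errors must be spread out, and we study two ways in which this can happen.
\begin{itemize}
\item \emph{Scattered errors.} The MDP is arbitrary and the locations of the errors are random. For example, each entry of $\Qs$ is independently handed to an adversary with probability $\eta$, and the adversary overwrites these entries after seeing all of them.
\item \emph{Diluted errors.} The predictions are a fixed worst-case function, but every transition has only a limited chance of landing on an error. For example, the transitions have bounded density with respect to a distribution on which $\tQ$ has small test error.
\end{itemize}
We ask: \emph{At what error rates do the predictions still make RL tractable, independently of the number of states?}

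\subsection{Overview of results}
Let $\kl(s,t)=s\log\frac st+(1-s)\log\frac{1-s}{1-t}$. For simplicity, the statements here count every deviation of the two kinds above as an error. The full versions also allow a small error in every entry.

\begin{theorem}[Informal version of Theorems \ref{thm:correct}, \ref{thm:policy} and \ref{thm:lower}]\label{thm:informal}
Consider scattered errors with $p+q<1$. If
\begin{equation}\label{eq:intro}
\kl(1-q,p)>\log A,
\end{equation}
then any value $\Qs(x,a)$ can be estimated to accuracy $\ep$ with $\mathrm{poly}(1/\ep)$ simulator queries, and an $\ep$-optimal policy can be run with $\mathrm{poly}(H/\ep)$ queries. If the inequality is reversed, then finding any reward takes $e^{\Omega(H)}$ queries. For diluted errors, the upper bounds hold whenever $p+q<1$ and the lower bound holds whenever $p+q\ge1$.
\end{theorem}

The polynomials depend on $A,p,q$. With two actions, the adversary in the first example may overwrite a random $22\%$ of the entries, but not $23\%$. For a distillation ($q=0$), condition \eqref{eq:intro} reads $p<1/A$. Without fooling pairs ($p=0$), every $q<1$ can be tolerated. For diluted errors, any constant advantage over uninformative predictions is enough. At small constant noise rates the estimate costs $O(\ep^{-2-\kappa})$ queries, with $\kappa>0$ as small as desired. This is nearly the cost of estimating a single expectation.

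Our second result removes the simulator. It assumes only that one transition can be learned from $n$ independent samples, to error $\sqrt{d/n}$, \emph{on the distribution that generated those samples}. Without advice this assumption does not make RL tractable: it holds with $d=1$ in every deterministic MDP.

\begin{theorem}[Informal version of Theorem \ref{thm:policy}]
Below the thresholds of Theorem \ref{thm:informal}, there is an oracle-efficient online algorithm whose regret over $K$ episodes is $O(Hd^{\gamma}K^{1-\gamma})$, where $\gamma>0$ depends only on $A,p,q$.
\end{theorem}

The exponent has to depend on the noise. For scattered errors we show that $\gamma\le\log(1/q)/\log A$, so regret $\mathrm{poly}(H,d)\sqrt K$ is impossible in general. We do not determine the best $\gamma$, and we leave open the case of equality in \eqref{eq:intro}.

\subsection{Warm up: Deterministic transitions}\label{sec:warmup}
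The form of \eqref{eq:intro} is easiest to see when transitions are deterministic and errors are independent. Consider a path of $L$ actions starting at $x$. Let each pair on the path cast a vote for $\Vs(x)$, equal to its prediction plus the reward collected before it. Fix $\theta\in(q,1-p)$ and score the path by its $\lceil\theta L\rceil$-th smallest vote. Output the largest score among the $A^L$ paths.

The output exceeds $\Vs(x)$ only if some path has at least $(1-\theta)L$ fooling pairs. It falls below $\Vs(x)$ only if the optimal path has at least $\theta L$ masked states. By the Chernoff bound, the output is wrong with probability at most
\[
A^Le^{-L\kl(1-\theta,p)}+e^{-L\kl(\theta,q)}.
\]
Under \eqref{eq:intro}, both terms decay exponentially when $\theta$ is slightly above $q$. Logarithmic depth therefore suffices.

With stochastic transitions there is nothing to vote on. Correct votes along an optimal trajectory form a martingale, whose quantiles do not determine its mean. Averaging the votes leaves a constant bias. We will replace the quantile by a recursion that alternates medians with expectations. Evaluating this recursion by nested sampling would take quasi-polynomial time, and most of our work goes into evaluating it in polynomial time all the way to the threshold.

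\subsection{Related work}
\paragraph{RL with predictions}
Besides \cite{GM22}, guarantees for value advice have been obtained for reward shaping \cite{GPZ22}, heuristic-guided RL \cite{CKS21}, competitive analysis \cite{LLRW23}, lookahead with uniformly accurate values \cite{EGM20}, and adaptation of a pretrained $Q$-function under function approximation \cite{LZ26}. Rohatgi et al.\ \cite{RSS25} use backtracking to sample from a tree given multiplicatively approximate values. Predictions that are correct with a fixed probability appear for other online problems in \cite{GPSS22}. To our knowledge, no earlier result corrects a constant rate of arbitrary value errors in general stochastic MDPs at a cost independent of the number of states.

\paragraph{Search with persistent noise}
The closest precedents concern deterministic trees. Boczkowski, Feige, Korman and Rodeh \cite{BFKR21} find noise thresholds for locating a target using permanently faulty pointers. Arias-Castro, Cand\`es, Helgason and Zeitouni \cite{ACHZ08} find the threshold for detecting a planted path, which also compares a divergence with the branching rate. Our warm-up and our exponential lower bound follow that line of argument. Our bound on $\gamma$ is an analogue of the burst lower bound for sequential decoding \cite{JB67}. The goal of local correction comes from \cite{BLR93}, and budgeting separately for future lies is familiar from searching with errors \cite{RMK80}. Our definition of scattered errors is modeled on local stochastic noise in fault-tolerant computation \cite{Got14}.

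\paragraph{Theoretical RL background}
Sparse sampling \cite{KMN02} and its refinements \cite{GVM16} plan without dependence on the number of states, at a worst-case cost exponential in the horizon. Beck, Jentzen, Kleinberg and Kruse \cite{BJKK25} use recursive multilevel Monte Carlo \cite{Gil08} to obtain cost polynomial in $1/\ep$ for a fixed discount factor. We use the same telescoping idea. Our problem has no discounting, and the contraction has to come from the predictions.

Without advice, RL can be harder than the associated supervised learning problem \cite{GMR24}. Our online algorithm is trained forward one step at a time, as in \cite{RB10,LRD23}. Our use of randomized action selection to avoid overfitting to the errors is in the spirit of \cite{DFH15}.

\section{Preliminaries}
The state space $\MS$ is finite and is divided into layers $\MS_1,\dots,\MS_{H+1}$. States in $\MS_{H+1}$ are \emph{terminal}. The action set $\MA$ has size $A\ge2$. Taking action $a$ at $x\in\MS_h$, $h\le H$, gives a deterministic reward $r(x,a)\ge0$ and a next state in $\MS_{h+1}$ drawn from $P(\cdot|x,a)$. The rewards along any trajectory, from any state, sum to at most $1$. Episodes start at a fixed state $x_1$.

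For a function $F$ on states, write $PF(x,a)=\E_{y\sim P(\cdot|x,a)}F(y)$. The optimal values vanish at terminal states and satisfy $\Qs=r+P\Vs$ and $\Vs(x)=\max_a\Qs(x,a)$. The values of a possibly randomized Markov policy $\pi$ are $V^\pi$ and $Q^\pi$. All of these lie in $[0,1]$. We use the performance difference identity \cite{KL02}: for any two policies,
\begin{equation}\label{eq:pdl}
V^{\pi'}(x_1)-V^{\pi}(x_1)=\sum_{h=1}^H\E_{\pi'}\big[Q^{\pi}(x_h,a_h)-V^{\pi}(x_h)\big].
\end{equation}
A simulator query at $(x,a)$ returns $r(x,a)$ and a fresh sample of the next state. We write $P(x,a)$ for the law of this answer. An online algorithm that plays $\pi^1,\dots,\pi^K$ has
$\mathrm{Regret}_K=\sum_{k=1}^K\E[\Vs(x_1)-V^{\pi^k}(x_1)]$.

\paragraph{Additional notation}
We write $\med$ for the median of three numbers, $\TV$ for total variation distance, and $\|X\|_2=(\E X^2)^{1/2}$. Random predictions are drawn once, before the algorithm starts. Expectations include this draw unless we say that the predictions are fixed.

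\section{Learning in MDPs with noisy predictions: main results}
\subsection{Properties of the predictions $\tQ$}
\begin{definition}[Errors]\label{def:errors}
Fix $\ep\ge0$ and a deterministic \emph{reference policy} $\pi^\circ$ with $\Qs(x,\pi^\circ(x))\ge\Vs(x)-\ep$ at every nonterminal $x$. For such $x$, set
\[
f(x,a)=\mathbf 1[\tQ(x,a)>\Vs(x)+\ep],\qquad g(x)=\mathbf 1[\tQ(x,\pi^\circ(x))<\Vs(x)-\ep].
\]
The pair $(x,a)$ is \emph{fooling} if $f(x,a)=1$. The state $x$ is \emph{masked} if $g(x)=1$.
\end{definition}
The algorithm does not know $\pi^\circ$. Our fooling pairs are those given by the second clause in the definition of the fooling set in \cite{GM22}. The predictions are an $\ep$-approximate distillation in the sense of that paper exactly when, for some $\pi^\circ$, no state is masked.

\begin{definition}[Scattered errors]\label{def:scattered}
Random predictions are \emph{$(p,q,\ep)$-scattered} if the following holds for some fixed reference policy. Given any $i$ pairs and $j$ states that lie in $i+j$ distinct layers, the probability that all the pairs are fooling and all the states are masked is at most $p^iq^j$.
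\end{definition}
Errors within a layer may be arbitrarily correlated, and the wrong values are unrestricted. The definition covers predictors that are trained independently for each step and have pointwise error probabilities at most $p$ and $q$. It also allows some correlation in time. If each error has probability at most $\eta$, and layers spaced at least $k$ apart are jointly independent, then it holds with $p=q=\eta^{1/k}$.

\begin{definition}[Diluted errors]
Fixed predictions are \emph{$(p,q,\ep)$-diluted} if the following holds for some reference policy. For every $(x,a)$, a state drawn from $P(\cdot|x,a)$ has a fooling action with probability at most $p$, and is masked with probability at most $q$.
\end{definition}
Both properties are preserved when $p$, $q$ or $\ep$ increases.

\begin{definition}[Threshold]
Set $b=A$ for scattered errors and $b=1$ for diluted errors. The rates $(p,q)\in[0,1]^2$ are \emph{below the threshold} if $p+q<1$ and $\kl(1-q,p)>\log b$. They are \emph{above the threshold} if $p+q\ge1$ or $\kl(1-q,p)<\log b$. Predictions are \emph{$(p,q,\ep)$-correctable} if they are $(p,q,\ep)$-scattered or $(p,q,\ep)$-diluted, with rates below the corresponding threshold.
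\end{definition}

\subsection{Main theorems}
The algorithms are given $p,q,\ep$ and $b$. The positive constants $C,c,\gamma$ depend only on $A,p,q,b$, and may change from one statement to the next.

\begin{theorem}[Correction]\label{thm:correct}
Let $\ep\in(0,1)$ and let $\tQ$ be $(p,q,\ep)$-correctable. For every fixed pair $(x,a)$, the procedure $\Cor(x,a)$ uses at most $C\ep^{-c}$ simulator queries, evaluations of $\tQ$ and arithmetic operations. Its output $\hQ(x,a)$ satisfies
\[
\|\hQ(x,a)-\Qs(x,a)\|_2\le C\ep .
\]
Moreover, there is an absolute constant $C_0$ with the following property. If $\kappa\in(0,1]$ and $p,q\le(\kappa/A)^{C_0/\kappa}$, then the error is at most $28\ep$ and the cost is $O(A^2\kappa^{-3}\ep^{-2-\kappa})$.
\end{theorem}
The exponent $2$ cannot be improved, even when $p=q=0$. A suboptimal action may be predicted to have value $0$, while its true value is the unknown bias of a coin.

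In the online setting some ability to generalize is needed: if states never recur, a wrong prediction at the last step cannot be checked before it is used. We assume the following.

\begin{definition}[On-policy learner]\label{def:learner}
An \emph{on-policy learner of dimension $d\ge1$} has the following guarantee for every deterministic policy $\pi$, step $h$ and sample size $n$. Given $n$ independent copies of $(x_h,a_h,r(x_h,a_h),x_{h+1})$ generated by $\pi$, it returns a simulator $\hP$ for step $h$ with
\[
\E\,\E_\pi\big[\TV(\hP(x_h,a_h),P(x_h,a_h))\big]\le\sqrt{d/n}.
\]
\end{definition}
Suppose that each deterministic policy reaches at most $w$ states per layer. Then empirical frequencies give $d=w^2$ (Lemma \ref{lem:width}), although the MDP may have exponentially many reachable states. If instead the model belongs to a known finite class $\mathcal P$, the standard guarantee for maximum likelihood gives $d=O(\log(2|\mathcal P|))$; see \cite{AKKS20}.

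\begin{theorem}[Planning and regret]\label{thm:policy}
Let $\ep\in[0,1)$ and let $\tQ$ be $(p,q,\ep)$-correctable.
\begin{enumerate}
\item If $\ep>0$, the procedure $\Act$ uses at most $C\ep^{-c}$ simulator queries per step, and the policy $\pi$ it implements satisfies $\E[\Vs(x_1)-V^\pi(x_1)]\le CH\sqrt\ep$.
\item Given an on-policy learner of dimension $d$, and no simulator, there is an online algorithm with
\[
\mathrm{Regret}_K\le CH\big(\sqrt\ep\,K+d^{\gamma}K^{1-\gamma}\big).
\]
It uses $\mathrm{poly}(K,H)$ operations and calls to $\tQ$, the learner and the learned simulators.
\end{enumerate}
\end{theorem}

The lower bounds hold even for algorithms that read all of $\tQ$ for free and have unlimited computation. The hard MDPs have on-policy learners of dimension at most $4$.

\begin{theorem}[Lower bounds]\label{thm:lower}\leavevmode
\begin{enumerate}
\item For either kind of error, let $(p,q)$ be above the threshold. For every $H$ and every algorithm, there is an MDP with $\Vs(x_1)=1$, and there are $(p,q,0)$-scattered (respectively, diluted) predictions, such that the following holds. With probability at least $1-2e^{-cH}$, the algorithm sees no nonzero reward in its first $e^{cH}$ episodes and simulator queries.
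\item Let $q\in(0,1)$, $K\ge1$ and $H=\lceil\log_A(2K)\rceil$. For every online algorithm, there is a deterministic MDP with $(0,q,0)$-scattered predictions on which
$\mathrm{Regret}_K\ge\frac q4(2K)^{1-\log(1/q)/\log A}$.
\end{enumerate}
\end{theorem}

\section{Algorithm overview}
\subsection{Algorithm description}
The algorithm consists of two mutually recursive procedures. The procedure $\Val(x,u,v)$ estimates $\Vs(x)$. Its mean may be too high by about $\sqrt u$ or too low by about $\sqrt v$; we call $u$ and $v$ the \emph{tolerances}. The procedure $\Back(x,a,u,v,m)$ estimates $\Qs(x,a)$ with the same tolerances and with variance about $m$.

The weights $\alpha_0\le\alpha_1$ and $\beta_0\le\beta_1$, and the number $\rho<1$, are chosen in Section \ref{sec:weights}. We set $M=1440A/(1-\rho)^2$. Every call uses fresh randomness.

\begin{framed}
\noindent\textbf{Algorithm 1:} $\Val(x,u,v)$
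\begin{enumerate}
\item If $x$ is terminal or $v\ge1$, return $0$. Otherwise, if $u\ge1$, return $1$.
\item Set $m=\max\{u,v\}$. Form the vector $Y\in\mathbb R^{2A}$ with entries
\[
Y_a^-=\Back(x,a,\alpha_0u,\beta_1v,m),\qquad Y_a^+=\Back(x,a,\alpha_1u,\beta_0v,m).
\]
Repeat these calls to obtain an independent copy $Y'$.
\item Let $\Phi(Y)=\max_a\med\{\tQ(x,a),Y_a^-,Y_a^+\}$ and $D=\|Y-Y'\|_\infty$.
\item Return $\Phi(Y)+(\ep+D)$ if $u\ge v$, and $\Phi(Y)-(\ep+D)$ otherwise.
\end{enumerate}
\noindent\textbf{Algorithm 2:} $\Back(x,a,u,v,m)$
\begin{enumerate}
\item Let $m_\ell=2^\ell\max\{u,v\}$, and let $J\ge0$ be the least integer with $m_J\ge1$.
\item Query $(x,a)$, obtaining $r(x,a)$ and $y$. Set $Z=r(x,a)+\Val(y,2^Ju,2^Jv)$.
\item For each $0\le\ell<J$, repeat the following $n_\ell=\lceil M(\ell+1)^2m_\ell/m\rceil$ times. Query $(x,a)$ to obtain a new state $y$, and add to $Z$ the quantity
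\[
\frac1{n_\ell}\Big(\Val(y,2^\ell u,2^\ell v)-\Val(y,2^{\ell+1}u,2^{\ell+1}v)\Big).
\]
\item Return $Z$.
\end{enumerate}
\end{framed}
We define $\Cor(x,a)=\Back(x,a,\ep^2,\ep^2,\ep^2)$. The procedure $\Act(x)$ computes $\hQ(x,a)=\Cor(x,a)$ for every $a$, and then chooses $a$ with probability proportional to $\exp(\hQ(x,a)/\sqrt\ep)$.

\paragraph{Two cautious estimates}
The estimate $Y_a^-$ has a tighter tolerance for being too high and a looser one for being too low. The estimate $Y_a^+$ makes the opposite trade. A correct prediction combined with the tight sides of these estimates controls the median. The loose sides matter only where the prediction is wrong.

\paragraph{Multilevel sampling}
The procedure $\Back$ writes an accurate estimate as a constant plus a sum of corrections. Fine corrections are expensive, but they have small variance and need few samples.

\paragraph{A one-sided margin}
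The ratio $u/v$ can become exponentially large or small in the depth of the recursion. We only sample accurately enough for the larger tolerance. Passing the sampling noise through $\Phi$ then creates a bias that could be far too large for the smaller one. The mean of $D$ is at least the size of this bias. Adding or subtracting $D$ therefore moves all of the bias to the side that can absorb it.

\subsection{How to choose the weights}\label{sec:weights}
The threshold enters the upper bounds only through the next lemma. Condition \eqref{eq:w1} makes errors contract on average. Condition \eqref{eq:w2} makes both recursive calls easier than their parent.

\begin{lemma}\label{lem:weights}
If $(p,q)$ is below the threshold, there are $\rho,t\in(0,1)$, $G>1$, $0<\alpha_0\le\alpha_1$ and $0<\beta_0\le\beta_1$ such that
\begin{align}
b\big((1-p)\alpha_0+p\alpha_1\big)&\le\rho^2, & (1-q)\beta_0+q\beta_1&\le\rho^2,\label{eq:w1}\\
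\alpha_0^t\beta_1^{1-t}&\ge G, & \alpha_1^t\beta_0^{1-t}&\ge G.\label{eq:w2}
\end{align}
\end{lemma}
\begin{proof}
Increasing $p$ and $q$ slightly keeps them below the threshold and only strengthens \eqref{eq:w1}. So assume $p,q>0$. Choose $\theta\in(q,1-p)$ with $\kl(1-\theta,p)>\log b$. Then choose $\rho\in(0,1)$ with
\[
2\log(1/\rho)<\min\{\kl(1-\theta,p)-\log b,\ \kl(\theta,q)\},
\]
and set
\[
\alpha_0=\frac{\rho^2\theta}{b(1-p)},\qquad \alpha_1=\frac{\rho^2(1-\theta)}{bp},\qquad
\beta_0=\frac{\rho^2(1-\theta)}{1-q},\qquad \beta_1=\frac{\rho^2\theta}{q}.
\]
Then \eqref{eq:w1} holds with equality, $\alpha_0,\beta_0<1$, and
\begin{align*}
I_\alpha:=\theta\log\alpha_0+(1-\theta)\log\alpha_1&=\kl(1-\theta,p)+\log(\rho^2/b)>0,\\
I_\beta:=\theta\log\beta_1+(1-\theta)\log\beta_0&=\kl(\theta,q)+\log\rho^2>0.
\end{align*}
In particular $\alpha_1,\beta_1>1$. Choose $t\in(0,1)$ with $t\log(\alpha_1/\alpha_0)=(1-t)\log(\beta_1/\beta_0)$. The two products in \eqref{eq:w2} then have a common value $G$. Averaging their logarithms with weights $\theta$ and $1-\theta$ gives $\log G=tI_\alpha+(1-t)I_\beta>0$.
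\end{proof}

Define $\psi(u,v)=u^tv^{1-t}$, and note that $\psi(u,v)\le\max\{u,v\}$. Call $(u,v)$ \emph{admissible} if $\psi(u,v)\ge\ep^2$. The calls made by $\Val$ multiply $\psi$ by at least $G$, and those made by $\Back$ do not decrease it. Admissibility is therefore preserved throughout the recursion.

\section{Proof overview}
The proof of Theorem \ref{thm:correct} has three steps.
\begin{enumerate}
\item For \emph{arbitrary fixed} predictions, we bound the upward and downward errors of the algorithm by two potentials $W^+$ and $W^-$ (Lemma \ref{lem:error}). These depend only on where the predictions are wrong. This is why the wrong values may be adversarial.
\item Under either noise model, the potentials have mean bounded independently of the horizon (Lemma \ref{lem:potential}). This step uses \eqref{eq:w1}.
\item We bound the cost, using $\psi$ to measure progress (Lemma \ref{lem:cost}). This step uses \eqref{eq:w2}.
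\end{enumerate}

Theorem \ref{thm:correct} concerns a pair fixed in advance. An agent visits states that depend on the predictions, and it could be steered toward the rare places where correction fails. Randomizing the action prevents this: we compare $\Act$ with a policy that does not depend on the predictions (Lemma \ref{lem:act}).

Finally, the pattern of queries made by $\Act$ is fixed in advance. Each query is distributed like one step of a particular policy. An on-policy learner trained for that policy can answer it in place of the simulator (Lemma \ref{lem:online}).

\section{Proofs for the correction procedure}
Throughout this section $\ep\in(0,1)$, and the weights satisfy the conclusion of Lemma \ref{lem:weights}.

\subsection{Bounds for arbitrary predictions}
Set $W^+=W^-=0$ at terminal states, and write $W=W^++W^-$. At other states, working backward through the layers, define
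\begin{equation}\label{eq:potentials}
\begin{aligned}
B^+(x)&=\max_a\alpha_{f(x,a)}\,PW^+(x,a), &\qquad R(x)&=\frac8{1-\rho}+\frac{1-\rho}{4A}\sum_aPW(x,a),\\
B^-(x)&=\beta_{g(x)}\,PW^-(x,\pi^\circ(x)), & W^\pm(x)&=\frac{B^\pm(x)}\rho+R(x).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:error}
Fix any predictions $\tQ$, and let $(u,v)$ be admissible. For every state $x$, the output $X$ of $\Val(x,u,v)$ satisfies
\begin{gather}
-\sqrt{vW^-(x)}\le\E X-\Vs(x)\le\sqrt{uW^+(x)},\label{eq:a}\\
\E(X-\Vs(x))^2\le\max\{u,v\}\,W(x).\label{eq:b}
\end{gather}
For every nonterminal $x$, action $a$ and $m>0$, the output $Z$ of $\Back(x,a,u,v,m)$ satisfies
\begin{gather}
-\sqrt{v\,PW^-(x,a)}\le\E Z-\Qs(x,a)\le\sqrt{u\,PW^+(x,a)},\label{eq:c}\\
\Var Z\le\frac{10m}M\,PW(x,a).\label{eq:d}
\end{gather}
\end{lemma}
\begin{proof}
We use backward induction on the layer. At terminal states $X=\Vs(x)=0$. Let $x$ be nonterminal, and assume \eqref{eq:a} and \eqref{eq:b} on the next layer for all admissible tolerances.

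\medskip\noindent\emph{Step 1: the backup.}
The expectations in $\Back$ telescope, so $\E Z=r(x,a)+\E[\Val(y,u,v)]$ with $y\sim P(\cdot|x,a)$. Now \eqref{eq:c} follows from \eqref{eq:a} and the concavity of the square root.

The initial value of $Z$ is deterministic, because $\Val(y,2^Ju,2^Jv)$ depends on $y$ only through its layer. The terms added to it are independent. By \eqref{eq:b}, each difference of two calls at level $\ell$ has second moment at most
$2(m_\ell+m_{\ell+1})PW(x,a)=6m_\ell PW(x,a)$. Therefore
\[
\Var Z\le\sum_{\ell<J}\frac{6m_\ell}{n_\ell}PW(x,a)\le\frac{6m}M\,PW(x,a)\sum_{\ell\ge0}\frac1{(\ell+1)^2}\le\frac{10m}M\,PW(x,a).
\]

\medskip\noindent\emph{Step 2: the boundary cases.}
If $v\ge1$, then $X-\Vs(x)\in[-1,0]$. If $v<1\le u$, then $X-\Vs(x)\in[0,1]$. Since $W^\pm(x)\ge1$, both \eqref{eq:a} and \eqref{eq:b} hold in these cases. From now on let $m=\max\{u,v\}<1$. Admissibility gives $\ep\le\sqrt m$.

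\medskip\noindent\emph{Step 3: the median without sampling noise.}
Let $\phi=\Phi(\E Y)$. We claim that
\begin{equation}\label{eq:phi}
-\ep-\sqrt{vB^-(x)}\le\phi-\Vs(x)\le\ep+\sqrt{uB^+(x)}.
\end{equation}
We use \eqref{eq:c} and the fact that the median of three numbers lies between any two of them. For the upper bound, fix an action $a$ and recall that $\Qs(x,a)\le\Vs(x)$. The median for $a$ is at most
\[
\begin{cases}
\max\{\tQ(x,a),\E Y_a^-\}\le\Vs(x)+\ep+\sqrt{\alpha_0u\,PW^+(x,a)} & \text{if }f(x,a)=0,\\[2pt]
\max\{\E Y_a^-,\E Y_a^+\}\le\Vs(x)+\sqrt{\alpha_1u\,PW^+(x,a)} & \text{if }f(x,a)=1.
\end{cases}
\]
For the lower bound, take $a=\pi^\circ(x)$, so that $\Qs(x,a)\ge\Vs(x)-\ep$. The median for $a$ is at least
\[
\begin{cases}
\min\{\tQ(x,a),\E Y_a^+\}\ge\Vs(x)-\ep-\sqrt{\beta_0v\,PW^-(x,a)} & \text{if }g(x)=0,\\[2pt]
\min\{\E Y_a^-,\E Y_a^+\}\ge\Vs(x)-\ep-\sqrt{\beta_1v\,PW^-(x,a)} & \text{if }g(x)=1.
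\end{cases}
\]
This proves \eqref{eq:phi}.

\medskip\noindent\emph{Step 4: the sampling noise.}
Let $\xi=\|Y-\E Y\|_\infty$, and define $s\ge0$ by $s^2=\frac{20}M\sum_aPW(x,a)$. Summing \eqref{eq:d} over the $2A$ coordinates gives $\|\xi\|_2\le s\sqrt m$, and hence $\|D\|_2\le2s\sqrt m$. The map $\Phi$ is $1$-Lipschitz in the maximum norm, so $|\Phi(Y)-\phi|\le\xi$. It follows that
\begin{equation}\label{eq:noise}
\|X-\phi\|_2\le\ep+3s\sqrt m.
\end{equation}
Jensen's inequality, applied to $Y'$ with $Y$ fixed, gives $\E D\ge\E\xi$. Thus
\begin{equation}\label{eq:sign}
\E X\ge\phi+\ep\ \text{ if }u\ge v,\qquad\E X\le\phi-\ep\ \text{ if }u<v.
\end{equation}
Also, by the inequality $(y+z)^2\le y^2/\rho+z^2/(1-\rho)$ and the choice of $M$,
\begin{equation}\label{eq:absorb}
\big(\sqrt{B^\pm(x)}+2+3s\big)^2\le\frac{B^\pm(x)}\rho+\frac{8+18s^2}{1-\rho}=W^\pm(x).
\end{equation}

Suppose $u\ge v$, so that $m=u$. By \eqref{eq:phi} and \eqref{eq:sign},
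$\E X-\Vs(x)\ge-\sqrt{vB^-(x)}\ge-\sqrt{vW^-(x)}$. By \eqref{eq:phi}, \eqref{eq:noise} and \eqref{eq:absorb},
\[
\E X-\Vs(x)\le\sqrt{uB^+(x)}+2\ep+3s\sqrt u\le\sqrt{uW^+(x)}.
\]
If $u<v$, then $m=v$, and the same inequalities give $\E X-\Vs(x)\le\sqrt{uB^+(x)}\le\sqrt{uW^+(x)}$ and
\[
\Vs(x)-\E X\le\sqrt{vB^-(x)}+2\ep+3s\sqrt v\le\sqrt{vW^-(x)}.
\]
This proves \eqref{eq:a}. In both cases,
\[
\|X-\Vs(x)\|_2\le|\phi-\Vs(x)|+\|X-\phi\|_2\le\sqrt m\,\Big(\max_\pm\sqrt{B^\pm(x)}+2+3s\Big)\le\sqrt{mW(x)},
\]
which is \eqref{eq:b}.
\end{proof}

\subsection{Bounding the potentials}
\begin{lemma}\label{lem:potential}
Let $\omega=16/(1-\rho)^2$. If $\tQ$ is $(p,q,\ep)$-correctable, then $\E[PW^\pm(x,a)]\le\omega$ for every pair $(x,a)$.
\end{lemma}
\begin{proof}
Both cases use the identity
\begin{equation}\label{eq:omega}
\frac8{1-\rho}+\frac{1-\rho}{4A}\cdot2A\omega=(1-\rho)\omega.
\end{equation}

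\emph{Diluted errors.} Here the potentials are deterministic. We use backward induction on the layer of $x$; the claim is trivial for $x\in\MS_H$. Suppose it holds for all pairs in the layer after that of $x$. For a state $y$ in that layer, \eqref{eq:potentials} and \eqref{eq:omega} give
\[
B^+(y)\le\omega\max_{a'}\alpha_{f(y,a')},\qquad B^-(y)\le\omega\beta_{g(y)},\qquad R(y)\le(1-\rho)\omega.
\]
Average over $y\sim P(\cdot|x,a)$. Dilution and \eqref{eq:w1} with $b=1$ give $PB^\pm(x,a)\le\rho^2\omega$. Hence $PW^\pm(x,a)\le\rho\omega+(1-\rho)\omega=\omega$.

\emph{Scattered errors.} Define $\overline W^\pm$ by the recursion \eqref{eq:potentials}, with $\max_a$ replaced by $\sum_a$. Then $W^\pm\le\overline W^\pm$. Write the weights as
\[
\alpha_{f}=\alpha_0+(\alpha_1-\alpha_0)f,\qquad\beta_g=\beta_0+(\beta_1-\beta_0)g.
\]
This expresses $\overline W^\pm(x)$ as a polynomial in the error indicators. By backward induction, its coefficients are deterministic and nonnegative, and each monomial contains at most one indicator from each layer, to the first power.

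By Definition \ref{def:scattered}, the expectation of each monomial is at most its value at $f\equiv p$, $g\equiv q$. The same therefore holds for $\overline W^\pm(x)$. It remains to show that these values are at most $\omega$. If this is true on the next layer, then \eqref{eq:w1} with $b=A$ bounds the terms corresponding to $B^\pm(x)$ by $\rho^2\omega$. By \eqref{eq:omega}, the term corresponding to $R(x)$ is at most $(1-\rho)\omega$. This completes the induction. So $\E W^\pm(y)\le\omega$ for every $y$, and we average over $y\sim P(\cdot|x,a)$.
\end{proof}

\subsection{Bounding the number of queries}
Let $\nu=\max\{1/\alpha_0,1/\beta_0\}$, which is at least $1$ by \eqref{eq:w1}. For $\kappa>0$ let
\[
\Gamma_\kappa=(M+\nu)\sum_{\ell\ge0}(\ell+1)^22^{-\kappa\ell}.
\]
\begin{lemma}\label{lem:cost}
If $G^\kappa\ge16A\Gamma_\kappa$, then $\Cor$ makes at most $21A\Gamma_\kappa\,\ep^{-2-2\kappa}$ queries.
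\end{lemma}
\begin{proof}
For $\max\{u,v\}<1$, put
\[
T(u,v)=\frac{10A}{\max\{u,v\}\,\psi(u,v)^{\kappa}}\ge10A.
\]
We show by backward induction on the layer that $\Val(x,u,v)$ makes at most $T(u,v)-1$ queries. It makes none if $x$ is terminal. It also makes none if $\max\{u,v\}\ge1$.

Assume the claim on the next layer. Consider $\Back(x,a,u',v',m)$ with $\max\{u',v'\}\ge m/\nu$. Since $1\le\nu m_\ell/m$, we have $n_\ell\le(M+\nu)(\ell+1)^2m_\ell/m$. A repetition at level $\ell<J$ makes one query and two calls to $\Val$. Each call makes at most $T(2^\ell u',2^\ell v')-1$ queries. So the repetition costs at most
\[
2T(2^\ell u',2^\ell v')=20A\,m_\ell^{-1}2^{-\kappa\ell}\psi(u',v')^{-\kappa}.
\]
Summing over repetitions and levels, the backup costs at most
\begin{equation}\label{eq:backcost}
1+20A\Gamma_\kappa\,m^{-1}\psi(u',v')^{-\kappa}.
\end{equation}
The call $\Val(x,u,v)$ makes $4A$ such backups, each with $m=\max\{u,v\}$ and $\psi(u',v')\ge G\psi(u,v)$. Its cost is at most
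\[
4A+8A\Gamma_\kappa G^{-\kappa}\,T(u,v)\le4A+T(u,v)/2\le T(u,v)-1.
\]
This completes the induction. The lemma follows from \eqref{eq:backcost} with $u'=v'=m=\ep^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:correct}}
Apply \eqref{eq:c} and \eqref{eq:d} with $u=v=m=\ep^2$. For fixed predictions, the mean squared error of $\Cor(x,a)$ is at most $(1+10/M)\ep^2PW(x,a)\le2\ep^2PW(x,a)$. By Lemma \ref{lem:potential},
\begin{equation}\label{eq:rms}
\|\hQ(x,a)-\Qs(x,a)\|_2\le\sqrt{4\omega}\,\ep=\frac{8\ep}{1-\rho}.
\end{equation}
Since $G>1$ and $\Gamma_\kappa$ decreases in $\kappa$, Lemma \ref{lem:cost} applies for some $\kappa$ depending only on $A$ and the weights. The number of other operations is at most a constant times the number of queries. This proves the first statement.

For the second, suppose $p,q\le\eta$ with $\eta<1/(16A^2)$. Conditions \eqref{eq:w1} and \eqref{eq:w2} hold, for either value of $b$, with
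\[
\rho^2=t=\frac12,\qquad\alpha_0=\beta_0=\frac1{4A},\qquad\alpha_1=\beta_1=\frac1{4A\eta},\qquad G=\frac1{4A\sqrt\eta}.
\]
The right side of \eqref{eq:rms} is then at most $28\ep$. For $\kappa\in(0,1]$ we have $\Gamma_{\kappa/2}=O(A\kappa^{-3})$. Taking $\eta=(\kappa/A)^{C_0/\kappa}$ gives
$G^{\kappa/2}\ge(4A)^{-1/2}(A/\kappa)^{C_0/4}$. This exceeds $16A\Gamma_{\kappa/2}$ when the absolute constant $C_0$ is large enough. Lemma \ref{lem:cost}, applied with $\kappa/2$, gives the stated cost. \qed

\section{Proofs for planning and online learning}
In the next two lemmas, $\ep\in(0,1)$ and $\tQ$ is $(p,q,\ep)$-correctable. For fixed predictions, let $\pi(\cdot|x)$ be the law of $\Act(x)$ when it is run with the true simulator. Let $N\le C\ep^{-c}$ bound the number of queries made by $\Act$.

\subsection{From values to a policy}
\begin{lemma}\label{lem:act}
We have $\E[\Vs(x_1)-V^\pi(x_1)]\le\Big(\log A+\frac{8\sqrt A}{1-\rho}\Big)H\sqrt\ep$.
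\end{lemma}
\begin{proof}
Let $\tau=\sqrt\ep$, and let $\pi_\tau(a|x)$ be proportional to $\exp(\Qs(x,a)/\tau)$. By Lemma \ref{lem:softmax} and \eqref{eq:pdl},
\[
\Vs(x_1)-V^{\pi_\tau}(x_1)\le H\tau\log A.
\]
For each fixed $x$, Lemma \ref{lem:softmax}, the convexity of $\TV$ and \eqref{eq:rms} give
\[
\E\,\TV(\pi(\cdot|x),\pi_\tau(\cdot|x))\le\frac1\tau\,\E\max_a|\hQ(x,a)-\Qs(x,a)|\le\frac{8\sqrt A\,\ep}{(1-\rho)\tau}.
\]
Since $Q^\pi\in[0,1]$, identity \eqref{eq:pdl} also gives
\[
V^{\pi_\tau}(x_1)-V^\pi(x_1)\le\sum_{h=1}^H\E_{\pi_\tau}\big[\TV(\pi(\cdot|x_h),\pi_\tau(\cdot|x_h))\big].
\]
The law of $x_h$ under $\pi_\tau$ does not depend on $\tQ$. We may therefore take the expectation over $\tQ$ inside, and apply the bound for fixed $x$.
\end{proof}

\subsection{Removing the simulator}
\begin{lemma}\label{lem:online}
Given an on-policy learner of dimension $d$, at most $2HdN^3/\ep$ episodes suffice to construct a deterministic policy $\hpi$ with $\E[V^\pi(x_1)-V^{\hpi}(x_1)]\le H\sqrt\ep$.
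\end{lemma}
\begin{proof}
Fix the predictions. Each query of $\Act(x)$ is made either at $x$ or at the state returned by an earlier query, which we call its parent. Inspecting Algorithms 1 and 2 shows that the number of queries, their parents and their actions depend on $x$ only through its layer. They do not depend on the answers received.

Label each query by the sequence $\sigma$ of actions of its ancestors, followed by its own action. For each layer there are at most $N$ labels. With the true simulator, the argument of a query labeled $\sigma$ is distributed as the last pair played when $\sigma$ is executed from $x$.

Let $n=\lceil dN^2/\ep\rceil$. For $h=1,\dots,H$, construct $\hpi$ on $\MS_h$ as follows.
\begin{enumerate}
\item For each label $\sigma$ for layer $h$, play $n$ episodes of the following deterministic policy: follow $\hpi$ for $h-1$ steps, then play $\sigma$, then repeat a fixed action. Give the transitions at step $h+|\sigma|-1$ to the learner, obtaining $\hP_\sigma$.
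\item Draw a random seed. For $x\in\MS_h$, let $\hpi(x)$ be the output of $\Act(x)$ when each query labeled $\sigma$ is answered by $\hP_\sigma$ and all random choices are made with this seed.
\end{enumerate}
This uses at most $HNn\le2HdN^3/\ep$ episodes.

Condition on the phases before $h$. They determine the law $\mu_h$ of $x_h$ under $\hpi$. Draw $x\sim\mu_h$ independently of the data of phase $h$. Couple two runs of $\Act(x)$, one with the true simulator and one with the learned simulators, using a maximal coupling at each query for as long as the runs agree. The probability that their outputs differ is at most
\[
\sum_{\text{queries}}\E\,\TV(\hP_\sigma(y,a),P(y,a)),
\]
where $\sigma$ is the label of the query and $(y,a)$ is its argument in the true run. This argument is independent of $\hP_\sigma$ and has exactly the law on which $\hP_\sigma$ was trained. By Definition \ref{def:learner}, the sum is at most $N\sqrt{d/n}\le\sqrt\ep$.

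The true run outputs a sample of $\pi(\cdot|x)$, and the other run outputs an action distributed as $\hpi(x)$. Since $Q^\pi\in[0,1]$,
\[
\E\,\E_{x\sim\mu_h}\big[V^\pi(x)-Q^\pi(x,\hpi(x))\big]\le\sqrt\ep.
\]
Sum over $h$ and apply \eqref{eq:pdl} with $\pi'=\hpi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:policy}}
The first item follows from Theorem \ref{thm:correct} and Lemma \ref{lem:act}.

For the second, we may assume $d<K$, as the bound is otherwise trivial. The predictions are $(p,q,\ep')$-correctable for every $\ep'\ge\ep$. Construct $\hpi$ by Lemma \ref{lem:online} with a positive accuracy $\ep'\in[\ep,1)$, and play it in all remaining episodes. Each training episode has regret at most $1$. So, for suitable $C$ and $c$, the two lemmas give
\[
\mathrm{Regret}_K\le CH\big(\sqrt{\ep'}\,K+d\,(\ep')^{-c}\big).
\]
Set $\gamma=1/(2c+1)$ and $\ep'=\max\{\ep,(d/K)^{2\gamma}\}$. The quantity in parentheses is then at most $\sqrt\ep K+2d^\gamma K^{1-\gamma}$. Since $1/\ep'\le K^{2\gamma}$, each action is computed with $\mathrm{poly}(K)$ operations. \qed

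\section{Proofs of the lower bounds}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
All of the instances are built on the complete $A$-ary tree of depth $H$. A secret path $z\in\MA^H$ is chosen uniformly. Its last action has reward $1$, and all other rewards are $0$. At nonterminal states, $\Vs$ equals $1$ on the path and $0$ elsewhere. The reference policy follows $z$. We bound the algorithm's performance on average over $z$, which gives the bound for some $z$.

\medskip\noindent\emph{Item 1, scattered errors.}
If $p+q\ge1$, decrease $p$ to $1-q$. We may thus assume that $I:=\kl(1-q,p)<\log A$. Let the values $\tQ(x,a)$ be independent Bernoulli variables, with mean $1-q$ on the $H$ pairs of $z$ and mean $p$ elsewhere. A pair can be fooling only if its state is off the path and its value is $1$. A state can be masked only if it is on the path and the value of its secret action is $0$. So the predictions are $(p,q,0)$-scattered.

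Let $\mathbb P_z$ be their law, and let $\mathbb P_0$ be the law in which every mean is $p$. Since $I<\infty$, $\mathbb P_z$ is absolutely continuous with respect to $\mathbb P_0$. Under $\mathbb P_z$, the log-likelihood ratio $\Lambda_z=\log(d\mathbb P_z/d\mathbb P_0)$ is a sum of $H$ i.i.d.\ bounded variables with mean $I$. Put $\delta=(\log A-I)/3$. By Hoeffding's inequality, there is $c\in(0,\delta]$, independent of $H$, with
\[
\mathbb P_z[\Lambda_z>(I+\delta)H]\le e^{-cH}.
\]

Fix the algorithm's random bits. Run it for $e^{cH}$ episodes and queries with all rewards set to zero, and let $\mathcal L$ be the set of paths whose last pair it plays. This set is a function of $\tQ$ and has size at most $e^{cH}$. In the real instance, the algorithm sees a reward in this period exactly when $z\in\mathcal L$. By a change of measure,
\[
A^{-H}\sum_z\mathbb P_z[z\in\mathcal L]
\le e^{-cH}+A^{-H}e^{(I+\delta)H}\sum_z\mathbb P_0[z\in\mathcal L]
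\le e^{-cH}+e^{-2\delta H}e^{cH}\le2e^{-cH}.
\]

\medskip\noindent\emph{Item 1, diluted errors.}
Here $p+q\ge1$. Let a state consist of a tree node and a bit. The bit is drawn afresh at each transition, equals $1$ with probability $1-q$, and has no effect on rewards or future transitions. Let $\tQ(x,a)$ equal the bit of $x$. A fooling action requires the bit to be $1$, which has probability $1-q\le p$. A masked state requires it to be $0$, which has probability $q$. So the predictions are $(p,q,0)$-diluted.

Neither the predictions nor the transitions depend on $z$. The probability of seeing a reward within $e^{cH}$ episodes and queries is therefore at most $e^{cH}A^{-H}$, and we take $c=\frac12\log A$. Each deterministic policy reaches at most two states per layer.

\medskip\noindent\emph{Item 2.}
Use the scattered construction with $p=0$. For every $z$, the predictions vanish identically with probability $q^H$. Conditioned on this event, $z$ is uniform. The algorithm then collects no reward in $K$ episodes with probability at least $1-KA^{-H}\ge1/2$. Since $H\le1+\log_A(2K)$,
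\[
\mathrm{Regret}_K\ge\frac{q^HK}2\ge\frac q4\,(2K)^{1-\log(1/q)/\log A}.\qedhere
\]
\end{proof}

\appendix
\section{Miscellaneous lemmas}
\begin{lemma}\label{lem:softmax}
For $y\in\mathbb R^A$ and $\tau>0$, let $\lambda(y)$ be the distribution with $\lambda_a(y)\propto e^{y_a/\tau}$. Then
\[
\sum_a\lambda_a(y)\,y_a\ge\max_ay_a-\tau\log A,\qquad\TV(\lambda(y),\lambda(y'))\le\|y-y'\|_\infty/\tau.
\]
\end{lemma}
\begin{proof}
The sum of $\sum_a\lambda_ay_a$ and $\tau$ times the entropy of $\lambda$ equals $\tau\log\sum_ae^{y_a/\tau}\ge\max_ay_a$. The entropy is at most $\log A$, which gives the first bound. For the second, let $\zeta=(y'-y)/\tau$. Along the segment from $y$ to $y'$, the derivative of $\lambda_a$ is $\lambda_a(\zeta_a-\sum_{a'}\lambda_{a'}\zeta_{a'})$. This vector has $\ell_1$ norm at most $2\|\zeta\|_\infty$.
\end{proof}

\begin{lemma}\label{lem:width}
If every deterministic policy reaches at most $w$ states in each layer, then empirical frequencies give an on-policy learner of dimension $w^2$.
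\end{lemma}
\begin{proof}
Let $\mu$ be the law of $(x_h,a_h)$ and let $\widehat\mu$ be its empirical law. Let $\hP$ be the empirical conditional law of the answer, defined arbitrarily at unseen pairs. The joint law $\mu\otimes P$ has at most $w^2$ atoms, and $\widehat\mu\otimes\hP$ is its empirical law. By Cauchy--Schwarz, their distance has mean at most $w/(2\sqrt n)$. Finally,
\[
\E_{\mu}\TV(\hP,P)=\TV(\mu\otimes\hP,\mu\otimes P)\le\TV(\mu,\widehat\mu)+\TV(\widehat\mu\otimes\hP,\mu\otimes P)\le2\TV(\widehat\mu\otimes\hP,\mu\otimes P).\qedhere
\]
\end{proof}

\end{document}
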